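# Factor Rank and the Size of Mixed-Integer Linear Programming Approximations for the Stochastic Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a mixed-integer linear model of the static stochastic knapsack can be when item weights are multivariate normal. The model must return the expected overflow of every selection, with the capacity as a parameter, to within $\varepsilon$ times the largest standard deviation of a selection. Its size is its number of inequalities plus its number of auxiliary binary variables. Let $k=\lceil\log_2(1/\varepsilon)\rceil$, with $\varepsilon$ below an absolute constant. For $n$ items whose covariance matrix is diagonal plus rank $r$, size $O(k\log k+\min\{n,kr\})$ suffices, and $\Omega(k+\min\{n,kr\})$ is necessary in the worst case. We also prove a converse for every covariance matrix. If a model of size $m$ exists, then the variance of every selection is reproduced, to within $O(\varepsilon)$ times the largest variance, by a diagonal matrix plus a matrix of rank $O(m/\varepsilon^2)$. Approximate factor structure is thus the only source of small models. In particular, constant correlation admits models whose size is independent of $n$, whereas autoregressive correlation with comparable variances forces size $\Theta(n)$ at any sufficiently small fixed accuracy. The lower bounds are unconditional and allow arbitrary real coefficients.

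## 1. Introduction

In the Static Stochastic Knapsack Problem (SSKP), items are selected before their weights are known, and a penalty is paid for each unit of weight in excess of the capacity. The only nonlinear term in the objective is the expected overflow.

Rossi, Prestwich and Tarim (2025) approximate this term by a mixed-integer linear program (MILP). For independent normal weights, their analysis prescribes $O(\varepsilon^{-1/2})$ segments for the first order loss function and $\Theta(\varepsilon^{-2})$ segments for a square root. Once the error is measured in units of the largest standard deviation, neither count depends on the number of items. For correlated weights they give up linearity and add a quadratic constraint, because the McCormick linearisation is too large.

This raises two questions. How far can the dependence on $\varepsilon$ be reduced? For which correlations is there a linear model that is much smaller than the number of items? Our contributions are the following.

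- We show that the square root and the loss function together need only size $O(k\log k)$, where $k=\lceil\log_2(1/\varepsilon)\rceil$. Each common factor in the covariance matrix adds $O(k)$, up to a total of $O(n)$.
- We prove that in the worst case each factor does cost $\Omega(k)$, until the total reaches order $n$. The worst-case size is thereby determined up to a constant when $\min\{n,kr\}\ge k\ln k$, and up to a factor $O(\log k)$ otherwise.
- We prove a lower bound for each individual covariance matrix: a model of size $m$ and accuracy $\varepsilon$ implies an $O(\varepsilon)$-accurate approximation by a diagonal matrix plus a matrix of rank $O(m/\varepsilon^2)$. This is our main result.
- We deduce that for the autoregressive covariance used in the dynamic experiments of Rossi et al. (2025), with fixed correlation and comparable variances, no sufficiently accurate linear model has size $o(n)$.

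Section 2 reviews earlier work. Section 3 defines the models and states the results, and Section 4 collects background. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 treats two correlation structures, and Section 8 concludes.

## 2. Literature review

Fortz et al. (2013) solve the SSKP by outer approximation. The piecewise linear bounds used by Rossi et al. (2025) come from Rossi et al. (2014), and Takazawa (2023) studies how many breakpoints such bounds need. A bound on breakpoints does not carry over to the size of a MILP, since auxiliary variables can encode exponentially many segments.

Several compact encodings are known. Glover (1975) linearises a binary quadratic form with $O(n)$ constraints. Ben-Tal and Nemirovski (2001) approximate the Euclidean norm in $\mathbb R^r$ with $O(r\log(1/\varepsilon))$ constraints. Beach et al. (2022), building on Yarotsky (2017), give logarithmic-size mixed-integer models of the square. Our upper bound combines the first two constructions with digit-by-digit evaluation of a power series, in the spirit of Chudnovsky and Chudnovsky (1990).

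The known lower bounds that are closest to ours concern different models. Those of Ben-Tal and Nemirovski (2001), and those based on the midpoint argument of Lubin et al. (2022), use the behaviour of a model at points between given feasible points. Cevallos et al. (2018) and Schade et al. (2023) bound the total number of integer variables needed to describe a polytope. Here the $n$ selection variables are binary at no charge, and the model may behave arbitrarily at fractional selections. We know of no earlier lower bound in this setting in terms of the rank of the quadratic form.

Our proofs borrow several ideas. The use of rectangles against linear formulations goes back to Yannakakis (1991). Finding large rectangles inside systems of linear comparisons is a method of Gröger and Turán (1991); see also Basit et al. (2021). Section 6.3 uses Minty's (1962) parametrisation of monotone sets. The rounding in Section 6.4 adapts proofs of Grothendieck's inequality by Rietz (1974) and Krivine (1979); see Alon and Naor (2006). Oveis Gharan and Trevisan (2015) use the number of large eigenvalues to control approximation in the cut norm.

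## 3. The Static Stochastic Knapsack and its formulations

The weight vector $\omega$ is normal with mean $\mu\ge0$ and covariance matrix $\Sigma\ne0$. A prime denotes transposition, and $\varphi$ is the standard normal density. Table 1 lists further notation.

| Symbol | Meaning |
|---|---|
| $x\in\{0,1\}^n$, $C$ | selection, capacity |
| $M(x)=\mu'x$ | mean weight |
| $V(x)=x'\Sigma x$, $S(x)=\sqrt{V(x)}$ | variance, standard deviation |
| $S_{\max}$ | maximum of $S$ over $\{0,1\}^n$ |
| $\psi(z)$ | $\mathrm E\max(\zeta-z,0)$ for standard normal $\zeta$ |
| $k$ | $\lceil\log_2(1/\varepsilon)\rceil$ |
| $\gamma$, $K$ | positive absolute constants, which may change between uses |

*Table 1: Notation.*

The SSKP maximises a linear revenue minus $c\,\mathcal L(x,C)$, where $c$ is the shortage cost and

$$
\mathcal L(x,C)=\mathrm E\max(\omega'x-C,0)=\max(M-C,0)+S\,\psi\!\left(\frac{|M-C|}{S}\right). \tag{1}
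$$

The last term is zero when $S=0$. Its derivative in $S$ is at most $\varphi(0)<0.4$.

**Definition 1 (Formulation).** A *formulation* is a system of linear equations and inequalities in $x$, $C$, a variable $P$, auxiliary continuous variables and auxiliary binary variables. Its *size* is the number of inequalities plus the number of auxiliary binary variables. It is *$\varepsilon$-accurate* if, for all $x\in\{0,1\}^n$ and $0\le C\le\mu'\mathbf 1+S_{\max}$, the least feasible value $P^*(x,C)$ of $P$ exists and

$$
|P^*(x,C)-\mathcal L(x,C)|\le\varepsilon S_{\max}.
$$

We write $m_\varepsilon$ for the least size of an $\varepsilon$-accurate formulation.

Coefficients may be arbitrary reals depending on $\mu$, $\Sigma$ and $\varepsilon$. A bounded integer variable is charged for its binary digits. The capacity is a parameter that enters linearly, as it does in Rossi et al. (2025); Section 6.5 treats a single fixed capacity. Their absolute tolerance on the objective corresponds to $c\,\varepsilon S_{\max}$.

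**Definition 2 (Factor rank).** For $\delta\ge0$, the *factor rank* $r_\delta$ is the least rank of a symmetric matrix $L$ such that, for some diagonal matrix $D$,

$$
|x'(\Sigma-D-L)x|\le\delta S_{\max}^2\qquad\text{for all }x\in\{0,1\}^n.
$$

The matrices $D$ and $L$ need not be positive semidefinite.

**Theorem 1 (Every covariance matrix).** *There are absolute constants $\gamma,K,\varepsilon_0>0$ such that every instance and every $0<\varepsilon\le\varepsilon_0$ satisfy*

$$
\gamma\,\bigl(k+\varepsilon^2r_{K\varepsilon}\bigr)\ \le\ m_\varepsilon\ \le\ K\bigl(k\ln k+\min\{n,\,k\,r_{\varepsilon^2}\}\bigr).
$$

**Theorem 2 (Factor models).** *Let $n\ge1$, $r\ge0$ and $0<\varepsilon\le\varepsilon_0$. If $\Sigma$ is a diagonal matrix plus a matrix of rank at most $r$, then $m_\varepsilon\le K(k\ln k+\min\{n,kr\})$. For some covariance matrix of this form, and for every $\mu\ge0$,*

$$
m_\varepsilon\ge\gamma\,(k+\min\{n,kr\}).
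$$

The upper bound in Theorem 2 is a special case of that in Theorem 1. Since $m_\varepsilon$ and $r_\delta$ are nonincreasing in the tolerance, Theorem 1 also gives a characterisation.

**Corollary 1.** *Consider a sequence of instances indexed by $n$, and let $h(n)\ge1$. Then $m_\varepsilon=O(h(n))$ for every fixed $\varepsilon>0$ if and only if $r_\delta=O(h(n))$ for every fixed $\delta>0$.*

Unless stated otherwise, we rescale so that $S_{\max}=1$, and we take $\varepsilon_0$ sufficiently small.

## 4. Formal background on quadratic forms over the cube

We use two concentration inequalities (Boucheron et al., 2013). If $f$ is a $\lambda$-Lipschitz function of a standard normal vector, then $\Pr(f\le\mathrm Ef-t)\le e^{-t^2/(2\lambda^2)}$. If $a$ has independent Bernoulli coordinates with mean vector $p$, then $\Pr(f'(a-p)\le-t)\le e^{-2t^2/\|f\|^2}$ for every fixed vector $f$.

We also use Grothendieck's theorem in factorisation form (Pisier, 2012). If $|a'Eb|\le t$ for all $a,b\in[-1,1]^n$, then there are probability vectors $p,q$ such that

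$$
|a'Eb|\le1.8\,t\Bigl(\sum_ip_ia_i^2\Bigr)^{1/2}\Bigl(\sum_iq_ib_i^2\Bigr)^{1/2}\qquad\text{for all }a,b\in\mathbb R^n.
$$

**Lemma 1.** *Let $E$ be symmetric with zero diagonal. Suppose that $|x'Ex+e'x|\le t$ on $\{0,1\}^n$ for some vector $e$. Then there is a positive diagonal matrix $W$ of trace one with $-32tW\preceq E\preceq32tW$.*

*Proof.* The function $f(x)=x'Ex+e'x$ is multilinear, so $|f|\le t$ on $[0,1]^n$. For $y\in[-1,1]^n$,

$$
\tfrac12y'Ey=f\bigl(\tfrac{\mathbf 1+y}2\bigr)+f\bigl(\tfrac{\mathbf 1-y}2\bigr)-2f\bigl(\tfrac{\mathbf 1}2\bigr),
$$

so $|y'Ey|\le8t$. Polarisation gives $|a'Eb|\le16t$ for $a,b\in[-1,1]^n$. Apply Grothendieck's theorem, and give $W$ the diagonal entries $w_i=0.45(p_i+q_i)+0.1/n$. ∎

We write $\|y\|_W=(y'Wy)^{1/2}$. The conclusion of Lemma 1 implies $|a'Eb|\le32t\|a\|_W\|b\|_W$. Note also that $\|y\|_W\le1$ on $[-1,1]^n$.

## 5. Small formulations

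### 5.1 Programs

A *program* computes values from $(x,C)$ by three kinds of step:

1. It forms an affine combination of earlier values.
2. It *tests* a value $y$. This returns a bit $\beta$ equal to 1 if $y>0$, to 0 if $y<0$, and to either if $y=0$.
3. It forms a *product* $\beta y$, where $\beta$ is a test bit or some $x_i$.

The *cost* of a program is its number of tests and products.

The inputs are bounded, so all values in all runs are bounded by some $U$. A test is modelled by $-U(1-\beta)\le y\le U\beta$. A product $t=\beta y$ is modelled by $|t|\le U\beta$ and $|t-y|\le U(1-\beta)$. The feasible solutions are then exactly the runs. Hence a program of cost $N$, all of whose runs end within $\varepsilon$ of $\mathcal L$, gives an $\varepsilon$-accurate formulation of size at most $4N$.

Absolute values, minima and maxima cost $O(1)$. The first $j$ binary digits of a number in $[0,1]$ cost $j$ tests. Using these digits, two bounded numbers can be multiplied with error $O(2^{-j})$ at cost $O(j)$.

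Bisection gives the same bounds for a square root, and for a quotient $y/\tilde y\in[0,1]$. It stores the lower endpoint $s$ together with $s^2$, respectively $s\tilde y$. The corresponding quantity for the next candidate $s+2^{-i}$ is affine in values already available.

### 5.2 The variance

**Lemma 2.** *A program of cost $O(\min\{n,k\,r_{\varepsilon^2}\})$ computes $V(x)$ to within $2\varepsilon^2$.*

*Proof.* The identity $V=\sum_ix_i(\Sigma x)_i$ gives the exact value at cost $n$, as in Glover (1975).

For the other bound, let $D,L$ attain $r=r_{\varepsilon^2}$. Diagonal quadratic forms are linear on $\{0,1\}^n$. It therefore suffices to compute $x'Lx$ to within $\varepsilon^2$, and we are free to change the diagonal of $L$ first. If $r=0$ there is nothing to compute.

Lemma 1, with $t=2$, places the off-diagonal part of $L$ between $-64W$ and $64W$. The principal submatrix of $L$ on the indices with $L_{ii}>64w_i$ is then positive definite, so there are at most $r$ such indices. Likewise, at most $r$ indices have $L_{ii}<-64w_i$.

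Set these diagonal entries to zero. The new matrix $\tilde L$ has rank at most $3r$ and lies between $-128W$ and $128W$. Diagonalising $W^{-1/2}\tilde LW^{-1/2}$ gives

$$
x'\tilde Lx=\|F_+x\|^2-\|F_-x\|^2,
$$

where $F_+$ and $F_-$ have at most $3r$ rows and $\|F_\pm x\|^2\le128$.

To compute a norm we use the construction of Ben-Tal and Nemirovski (2001). Given a vector in the plane, take absolute values of its coordinates. For $i=1,\dots,j$, rotate it clockwise by $\pi/2^{i+1}$ and take the absolute value of the second coordinate. The norm is preserved, and the final angle lies in $[0,\pi/2^{j+1}]$. The first coordinate is therefore the norm, with relative error at most $2\cdot4^{-j}$.

In higher dimension, combine the coordinates along a binary tree, with $j+l$ rotations at height $l\ge1$. The total relative error is at most $4^{-j}$, and the cost is $O(\sum_lr2^{-l}(j+l))=O(rj)$. Take $j=O(k)$ and square the two norms. ∎

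### 5.3 The first order loss function

**Lemma 3.** *Given $y\in[0,1]$, a program of cost $O(k\ln k)$ computes $\psi(2\sqrt k\,y)$ to within $\varepsilon^2$.*

*Proof.* For a power series $p(y)=\sum p_iy^i$, put $\|p\|_\rho=\sum|p_i|\rho^i$. Discarding terms does not increase this norm, and $\|p(s+\cdot)\|_\rho\le\|p\|_{\rho+s}$ for $s\ge0$. Since $\psi''=\varphi$, the series $p(y)=\psi(2\sqrt k\,y)$ satisfies $\|p\|_2\le2^{Kk}$ for an absolute integer $K$.

Put $N=(K+3)k$ and $d_j=\lceil N/\max(j,1)\rceil$. At stage $j=0,\dots,N$, the program holds a remainder $y_j\in[0,2^{-j}]$ and the coefficients of a polynomial $p^{(j)}$ of degree less than $d_j$. Initially $y_0=y$, and $p^{(0)}$ is the truncation of $p$.

To pass to the next stage, let $\beta$ be the test of $y_j-2^{-j-1}$. Set $y_{j+1}=y_j-\beta2^{-j-1}$, and let $p^{(j+1)}$ be the truncation of $p^{(j)}(\beta2^{-j-1}+\cdot)$. Each new coefficient has the form $s+\beta\tilde s$, with $s,\tilde s$ linear in the old coefficients. The stage therefore costs $O(d_j)$.

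By induction, the series truncated at stage $j$ has $\|\cdot\|_{1+2^{-j}}$ at most $2^{Kk}$. The truncation thus changes its value at $y_j$ by at most

$$
2^{Kk}\left(\frac{2^{-j}}{1+2^{-j}}\right)^{d_j}\le2^{Kk-N}=2^{-3k}.
$$

The final polynomial $p^{(N)}$ is a constant within $(N+1)2^{-3k}\le\varepsilon^2$ of $p(y)$. The total cost is $O(\sum_jd_j)=O(k\ln k)$. ∎

*Proof of the upper bound in Theorem 1.* Apply Lemma 2, take the square root of the positive part, and raise the result to $\varepsilon$ if it is smaller. This gives $\hat S\ge\varepsilon$ with $|\hat S-S|\le1.5\varepsilon$. Replacing $S$ by $\hat S$ changes (1) by at most $0.6\varepsilon$.

Next compute

$$
y=\min\{1,\ |M-C|/(2\sqrt k\,\hat S)\}
$$

by bisection. Apply Lemma 3, multiply by $\hat S$, and add $\max(M-C,0)$. Capping $y$ at one causes an error of at most $\hat S\,\psi(2\sqrt k)\le e^{-2k}$. With $O(k)$ digits, all remaining errors are $O(\varepsilon^2)$. ∎

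## 6. Lower bounds

Throughout this section we fix an $\varepsilon$-accurate formulation of size $m$.

### 6.1 Cells

**Lemma 4.** *There are at most $2^m$ pairs $(R,\ell)$ with the following properties. Each $R$ is a polyhedron in $(x,C)$-space defined by equations and at most $m$ inequalities, and each $\ell$ is affine. On the domain in Definition 1,*

$$
P^*(x,C)=\min\{\ell(x,C):(x,C)\in R\}.
$$

*Moreover, $m\ge k/4$.*

*Proof.* Choose values for the auxiliary binary variables, and choose a subset of the inequalities. There are at most $2^m$ choices. Impose the chosen inequalities as equations, together with the original equations, and solve for the continuous variables by the pseudoinverse. The result is affine in $(x,C)$. Let $\ell$ be its $P$-coordinate, and let $R$ be the set on which it satisfies the formulation. Then $\ell\ge P^*$ on $R$.

A linear program with a finite optimum attains it on a minimal face. That face is the entire solution set of one of these systems of equations. Hence at each point some pair has $\ell=P^*$.

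For the last claim, fix $x$ with $S(x)=1$ and put $C=M(x)+t$. Then $\mathcal L=\psi(t)$, and $\psi''>1/5$ on $[0,1]$. Consider the multiples of $5\sqrt\varepsilon$ in $[0,1]$. For any three of them, $\psi$ at the middle one lies more than $2\varepsilon$ below the chord through the other two. An affine function is therefore within $\varepsilon$ of $\psi$ at no more than two of them. Thus $2^{m+1}\ge1/(5\sqrt\varepsilon)$, which gives $m\ge k/4$ for small $\varepsilon$. ∎

### 6.2 Rectangles

Split the items into two groups and write $x=(a,b)$. A *rectangle* is a set of selections of the form $X_1\times X_2$.

**Lemma 5.** *Let $a,b$ be independent random selections from the two groups. An event defined by $j$ linear inequalities in $(a,b)$ can be partitioned, up to a null set, into rectangles $T$ with $\sum_T\Pr(T)^{3/4}\le4^j$.*

*Proof.* Conditioning on a rectangle preserves independence. We can therefore treat the inequalities one at a time, and it suffices to consider $j=1$. Write the inequality as $\alpha(a)\le\beta(b)$. We use induction on the number of values taken by $\alpha$.

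Let $t$ be a median that $\alpha$ attains. The event consists of the rectangle $\{\alpha\le t\}\times\{\beta\ge t\}$, together with its parts inside

$$
\{\alpha<t\}\times\{\beta<t\}\qquad\text{and}\qquad\{\alpha>t\}\times\{\beta>t\}.
$$

These two rectangles have probabilities $p_1,p_2$ with $p_1+p_2\le1/2$. Applying the induction hypothesis to each one of positive probability bounds the sum by

$$
1+4\bigl(p_1^{3/4}+p_2^{3/4}\bigr)\le1+8\cdot4^{-3/4}<4.\qquad∎
$$

The next lemma is our only further use of the formulation.

**Lemma 6.** *For any split and any independent random selections $a,b$, there are a rectangle $T$ and a number $\theta$ such that $V\le\theta$ on $T$ and*

$$
\Pr\bigl((a,b)\in T,\ V(a,b)\ge\theta-15\varepsilon S_{\max}^2\bigr)\ge2^{-12(m+k)}.
$$

*Proof.* Substitute $C=\mu'x$, so that $\mathcal L=\varphi(0)S(x)$. Note that $1/\varphi(0)<3$. For each pair of Lemma 4 and each integer $j\in[-3,1/\varepsilon+4]$, let $R_j$ be the set of binary points of $R$ with $\ell/\varphi(0)\le j\varepsilon$. Put $\theta_j=(j+3)^2\varepsilon^2$.

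On $R_j$ we have $S\le(j+3)\varepsilon$, so $V\le\theta_j$. Conversely, given $x$, choose a pair with $\ell=P^*$ at $x$, and take $j=\lceil\ell/(\varphi(0)\varepsilon)\rceil$. Then $x\in R_j$ and $S(x)\ge(j-4)\varepsilon$. Hence

$$
\theta_j-V(x)\le7\varepsilon(2+7\varepsilon)\le15\varepsilon.
$$

On the finite set $\{0,1\}^n$, the equations defining $R$ are equivalent to one generic linear combination of them. So $R_j$ is defined by at most $m+3$ inequalities. There are at most $2^{m+1}/\varepsilon$ sets $R_j$. Partitioning all of them by Lemma 5 gives rectangles with

$$
\sum_T\Pr(T)^{3/4}\le2^{3m+7}/\varepsilon.
$$

Let $G_T$ be the part of $T$ on which $V\ge\theta_j-15\varepsilon$. These sets cover almost every selection, so

$$
1\le\sum_T\Pr(G_T)\le\max_T\Pr(G_T)^{1/4}\cdot2^{3m+7}/\varepsilon.
$$

Thus some $G_T$ has probability at least $2^{-12m-28-4k}\ge2^{-12(m+k)}$. ∎

### 6.3 The cost of each factor

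*Proof of the lower bound in Theorem 2.* If $n\le k$ or $r=0$, Lemma 4 proves the bound for any nonzero diagonal covariance matrix. Otherwise put

$$
t=\lfloor\tfrac12\log_2(1/\varepsilon)\rfloor,\qquad d=\min\{r,\lfloor n/(2t)\rfloor\}.
$$

Then $d\ge1$ and $dt\ge\gamma\min\{n,kr\}$. In this proof we do not normalise $S_{\max}$.

Let $\zeta_1,\dots,\zeta_d$ be independent standard normal variables. Each group contains one item for every pair $(j,i)$ with $1\le j\le d$ and $0\le i<t$. The weight of that item is its mean plus $2^i\zeta_j$. Any remaining items have deterministic weights and are left unselected. The covariance matrix has rank $d\le r$.

Selections from the two groups correspond bijectively to vectors $u,v\in\{0,\dots,2^t-1\}^d$, and $V=\|u+v\|^2$. We have $15\varepsilon S_{\max}^2\le60\varepsilon d4^t\le60d$.

Apply Lemma 6 to uniform $u,v$, and let $G$ be the event that it provides. Suppose that $(u,v),(\tilde u,\tilde v)\in G$ and $u+v=\tilde u+\tilde v$. The two crossed pairs lie in $T$, so

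$$
2\|u-\tilde u\|^2=V(u,\tilde v)+V(\tilde u,v)-V(u,v)-V(\tilde u,\tilde v)\le120d.
$$

By comparison of volumes, a ball of radius $\sqrt{60d}$ in $\mathbb R^d$ contains at most $K^d$ integer points. The sum $u+v$ takes at most $2^{(t+1)d}$ values. Therefore

$$
2^{-12(m+k)}\le\Pr(G)\le(2K2^{-t})^d\le2^{-td/2}.
$$

Hence $m+k\ge td/24$. Together with $m\ge k/4$, this proves the theorem. ∎

### 6.4 Arbitrary covariance matrices

We now prove the lower bound in Theorem 1. We must find a hard distribution for an arbitrary matrix, and a semidefinite program will supply it. If the value of the program is small, its dual gives a factor approximation. If the value is large, rounding an optimal solution contradicts Lemma 6.

Apply Lemma 1, with $t=1$, to the off-diagonal part of $\Sigma$. Let $w_i$ be the diagonal entries of the resulting matrix $W$. Put

$$
d=\lceil K_1(m+k)/\varepsilon^2\rceil,
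$$

where $K_1$ is a large absolute constant. Call item $i$ *light* if $w_i\le1/d$. At most $d$ items are not light, and their rows and columns form a matrix of rank at most $2d$. If there are no light items, then $r_0\le2d$ and we are done.

From now on, restrict to the light items. Let $B$ be the off-diagonal part of their covariance matrix, so that

$$
-32W\preceq B\preceq32W,\qquad\operatorname{tr}W\le1.
$$

Define

$$
\mathcal Y=\{Y:\ 0\preceq Y\preceq W^{-1}/d,\ \ Y_{ii}\le1\text{ for all }i\},\qquad s=\max_{Y\in\mathcal Y}|\operatorname{tr}(BY)|.
$$

**Lemma 7.** *If $\delta>0$ and $s\le\delta$, then $r_{3\delta}\le4d$.*

*Proof.* A small multiple of the identity is strictly feasible, so semidefinite duality applies to both signs of $B$. It gives diagonal matrices $\Lambda_\pm\succeq0$ and matrices $Z_\pm\succeq0$ with

$$
\pm B\preceq\Lambda_\pm+Z_\pm,\qquad\operatorname{tr}\Lambda_\pm+\operatorname{tr}(W^{-1}Z_\pm)/d\le\delta.
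$$

Each matrix $W^{-1/2}Z_\pm W^{-1/2}$ has at most $d$ eigenvalues above $\delta$. Put $\Lambda=\Lambda_++\Lambda_-+\delta W$. For each sign, $\pm y'By\le y'\Lambda y$ on a subspace of codimension at most $d$. Hence $\Lambda^{-1/2}B\Lambda^{-1/2}$ has at most $2d$ eigenvalues outside $[-1,1]$.

Separating these eigenvalues gives $B=L+E$, with $\operatorname{rank}L\le2d$ and $-\Lambda\preceq E\preceq\Lambda$. On binary vectors, $|x'Ex|\le\operatorname{tr}\Lambda\le3\delta$. Restoring the diagonal and the other items completes the proof. ∎

**Lemma 8.** *If $K_1$ is sufficiently large, then $s\le540\varepsilon$.*

*Proof.* Assume $s>0$. Choose $Y\in\mathcal Y$ and a sign $\eta$ with $\eta\operatorname{tr}(BY)=s$.

*Step 1: a correlated pair of fractional selections.* Let $\hat Y$ be $Y$ with its diagonal entries raised to one. Since all items are light,

$$
0\preceq\hat Y\preceq Y+I\preceq2W^{-1}/d.
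$$

Let $g$ be normal with mean zero and covariance $\hat Y$, and put $u_i=\sin g_i$. Then $\mathrm Eu=0$, and $\mathrm Eu_iu_j=e^{-1}\sinh Y_{ij}$ for $i\ne j$.

Every entrywise power $Y^{\circ j}$ with $j\ge1$ belongs to $\mathcal Y$. Indeed, for $j\ge2$ the Schur product theorem gives

$$
0\preceq Y^{\circ j}\preceq(W^{-1}/d)\circ Y^{\circ(j-1)}\preceq W^{-1}/d.
$$

Thus $|\operatorname{tr}(BY^{\circ j})|\le s$. Expanding $\sinh$ and using the zero diagonal of $B$, we obtain

$$
\eta\,\mathrm E\,u'Bu\ge e^{-1}\bigl(1-(\sinh1-1)\bigr)s\ge0.3s.
$$

A uniformly random split puts $i$ in the first group and $j\ne i$ in the second with probability $1/4$. Hence some split satisfies $\eta\,\mathrm E\,u_{(1)}'B_{12}u_{(2)}\ge0.075s$. Fix this split and put

$$
H=2B_{12},\qquad\hat p=\tfrac12(\mathbf 1+u_{(1)}),\qquad\hat q=\tfrac12(\mathbf 1+\eta u_{(2)}).
$$

Let $p$ and $q$ be *independent* copies of $\hat p$ and $\hat q$. Then

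$$
\mathrm E\,\hat p'H\hat q-\mathrm E\,p'Hq\ge s/30. \tag{2}
$$

Given $(p,q)$, let $a,b$ have independent Bernoulli coordinates with means $p,q$. Items that are not light are left unselected. The selections $a$ and $b$ are independent, and

$$
V(a,b)=V(a,0)+V(0,b)+a'Hb.
$$

*Step 2: a nonnegative slack function.* Take $T=X_1\times X_2$ and $\theta$ from Lemma 6. For $y,z$ in the solid unit cubes of the two groups, define

$$
\alpha(y)=\max_{\tilde b\in X_2}\{y'H\tilde b+V(0,\tilde b)\},\qquad\beta(z)=\max_y\{y'Hz-\alpha(y)\},
$$

$$
\Delta(y,z)=\alpha(y)+\beta(z)-y'Hz.
$$

By construction $\Delta\ge0$ everywhere. On $X_1$ we have $\alpha(a)\le\theta-V(a,0)$, and on $X_2$ we have $\beta(b)\le-V(0,b)$. Thus $\Delta\le\theta-V$ on $T$, and Lemma 6 gives

$$
\Pr\bigl(\Delta(a,b)\le15\varepsilon\bigr)\ge2^{-12(m+k)}. \tag{3}
$$

On the other hand, $(p,q)$ and $(\hat p,\hat q)$ have the same marginals. By (2),

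$$
\mathrm E\Delta(p,q)=\mathrm E\Delta(\hat p,\hat q)+\mathrm E\,\hat p'H\hat q-\mathrm E\,p'Hq\ge s/30. \tag{4}
$$

*Step 3: concentration.* The function $\Delta$ is convex in each argument. At every point it has a subgradient in that argument of the form $f=Hy$ or $f=H'y$, where $y$ has entries in $[-1,1]$. The bound on $B$ gives

$$
\sum_if_i^2/w_i\le64^2. \tag{5}
$$

So $\Delta$ is $64$-Lipschitz in each argument for $\|\cdot\|_W$.

Since $\hat Y\preceq2W^{-1}/d$, each of $p,q$ is a $(2d)^{-1/2}$-Lipschitz function of a standard normal vector, with $\|\cdot\|_W$ on the range. The two normal vectors are independent. Hence $\Delta(p,q)$ is a $64/\sqrt d$-Lipschitz function of a standard normal vector. By (4),

$$
\Pr\bigl(\Delta(p,q)\le s/30-\varepsilon\bigr)\le e^{-d\varepsilon^2/8192}.
$$

Convexity in each argument gives

$$
\Delta(a,b)\ge\Delta(p,q)+f_1'(a-p)+f_2'(b-q),
$$

where $f_1$ depends only on $(p,q)$ and $f_2$ only on $(a,q)$. By (5) and lightness, $\|f_1\|^2$ and $\|f_2\|^2$ are at most $64^2/d$. Apply the Bernoulli inequality of Section 4 to the first linear term given $(p,q)$, and to the second given $(p,q,a)$. We obtain

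$$
\Pr\bigl(\Delta(a,b)\le s/30-3\varepsilon\bigr)\le3e^{-d\varepsilon^2/8192}.
$$

For large $K_1$, this is less than the probability in (3). Therefore $s/30-3\varepsilon<15\varepsilon$. ∎

*Proof of the lower bound in Theorem 1.* Lemmas 7 and 8 give

$$
r_{1620\varepsilon}\le4d\le K(m+k)/\varepsilon^2.
$$

Combine this with $m\ge k/4$. ∎

### 6.5 A fixed capacity

Lemma 6 uses only the values of $\mathcal L$ at $M(x)=C$, and these can be forced with a single capacity. Add a twin of each item $i$, with deterministic weight $\mu_i$, and fix $C=\mu'\mathbf 1$. Selecting a twin exactly when its original is rejected gives mean weight $C$ and variance $x'\Sigma x$. This substitution does not increase the size of a formulation.

Thus a formulation of size $m$ that is $\varepsilon$-accurate for this one instance with $2n$ items satisfies $m+k\ge\gamma\varepsilon^2r_{K\varepsilon}$. For the matrices of Section 6.3, it satisfies $m+k\ge\gamma\min\{n,kr\}$.

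## 7. Two correlation structures

**Corollary 2.** *Fix $0<\rho<1$, and let $\sigma_i>0$ be the standard deviations of the item weights.*

1. *If $\Sigma_{ij}=\rho\sigma_i\sigma_j$ for $i\ne j$, then $k/4\le m_\varepsilon\le Kk\ln k$ for all $n$ and all $\varepsilon\le\varepsilon_0$.*
2. *Suppose that $\Sigma_{ij}=\rho^{|i-j|}\sigma_i\sigma_j$ and $\max_i\sigma_i/\min_i\sigma_i\le\kappa$. Then there is $\varepsilon_1=\varepsilon_1(\rho,\kappa)>0$ such that $m_\varepsilon=\Theta(n)$ for every fixed $\varepsilon\le\varepsilon_1$.*

*Proof.* In the first case $r_0\le1$, so Lemma 4 and Theorem 1 apply.

In the second case, scale so that $\max_i\sigma_i=1$. Constants below may depend on $\rho$ and $\kappa$. The operator norm of $\Sigma$ is at most $(1+\rho)/(1-\rho)$, so $S_{\max}^2=O(n)$.

Consider the block of $\Sigma$ with odd rows and even columns. It has bounded operator norm, and its squared Frobenius norm is at least $\rho^2\kappa^{-4}\lfloor n/2\rfloor$. For some $\tau>0$ and all $n\ge2$, it therefore has at least $\tau n$ singular values of size at least $\tau$.

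Let $L$ attain $r_\delta$. Lemma 1 places the off-diagonal part of $\Sigma-L$ between $\pm32\delta S_{\max}^2W$. Delete the items with $w_i>2/(\tau n)$, of which there are at most $\tau n/2$. The remaining block of $\Sigma$ has at least $\tau n/2$ singular values of size at least $\tau$. The remaining block of $\Sigma-L$ has operator norm at most $64\delta S_{\max}^2/(\tau n)$, which is below $\tau$ for a small fixed $\delta$.

Hence $r_\delta\ge\tau n/2$. Theorem 1 gives $m_{\varepsilon_1}=\Omega(n)$ for a small fixed $\varepsilon_1$, and the same bound follows for every smaller $\varepsilon$. The upper bound is also in Theorem 1. ∎

So the quadratic constraint of Rossi et al. (2025) can be removed under constant correlation without making the size depend on $n$. Under autoregressive correlation, Glover's linearisation is already optimal up to a constant factor. This holds even though the correlations decay geometrically and the inverse covariance matrix is tridiagonal.

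## 8. Conclusions

For multivariate normal weights, the polynomial dependence on $1/\varepsilon$ in the piecewise linear model can be reduced to $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$, and no formulation goes below order $\log(1/\varepsilon)$. The dependence on the number of items can be removed at every fixed accuracy exactly when the covariance matrices have bounded factor rank at every fixed accuracy.

These results concern size and not solution time. The constructions use large coefficients, and we make no claim about their relaxations. The lower bounds do not cover unbounded integer variables.

Our bounds also leave two quantitative gaps. For very small rank, Theorem 2 leaves a factor of order $\log\log(1/\varepsilon)$. The two sides of Theorem 1 use different tolerances, and the lower bound carries a factor $\varepsilon^2$. It would be interesting to know whether that factor can be replaced by a constant.
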